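# Time-adaptive SympNets for non-separable Hamiltonian systems: the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-adaptive gradient SympNet (TG-SympNet) takes the step size $h$ as an input and multiplies each of its shears by $h$. Janik and Benner showed that its $h$-derivative at $h=0$ is always a separable vector field, which rules out the approximation of non-separable Hamiltonian flows in $C^1$. We determine what this obstruction costs in the norms in which predictions are measured. Consider TG-SympNets of any depth with $N$ tanh neurons, weights in $[-1,1]$ and arbitrary biases. For every smooth non-separable Hamiltonian, in every dimension, the least uniform error over all step sizes in $[0,T]$ has the exact order $1/(N\log^2N)$. The least mean squared error has the exact order $1/(N^3\log^6N)$. In contrast, the error for the pendulum decays faster than any power of $N$, and so does the error of Janik and Benner's TLA-SympNets for every smooth Hamiltonian.

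**Keywords:** Hamiltonian systems, symplectic neural networks, adaptive time steps, approximation rates, lower bounds

**Novelty statement.**

- We prove a lower bound for the error of TG-SympNets on non-separable systems which depends on the network only through the size of its weights.
- We construct networks which attain it up to a constant factor, for every smooth Hamiltonian and in all $L^s$ norms at once.
- We show that resolving all step sizes down to $h_0$ takes a number of bounded neurons of exact order $1/(h_0\log^2(1/h_0))$.

## 1 Introduction

SympNets [1] learn the flow of a Hamiltonian system as a composition of shears, which update either the momenta $p$ or the positions $q$. For a fixed step size they are universal, by a theorem of Turaev [2]. To handle irregularly sampled data, it was proposed in [1] to multiply every update by the step size $h$. Janik and Benner [3] proved that the resulting TG-SympNets approximate the flows of separable Hamiltonians $K(p)+V(q)$ in $C^r$, jointly in $h$ and the state. Their proof uses a splitting with error $O(1/m)$ for $2m$ layers and does not bound the width. They also showed that non-separable flows cannot be approximated in this sense, and observed a failure in training. A parallel analysis of HénonNets is given in [4].

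This obstruction concerns one derivative at $h=0$. By itself it gives no lower bound for the error of the predictions, and it leaves open how quickly that error can tend to zero. Other work points to a real cost. Tapley [5] argued that shears in $p$ and $q$ must be large to fit a non-separable system. He [6] measured relative errors of about 40% at small steps. The positive results that we know change the architecture. They let the potentials depend freely on a parameter or on time [7, 8], or they use other kinds of layers [5, 6].

Here we keep the architecture and find the optimal rate for bounded weights. Let $E_{N,s}$ be the least $L^s$ error over step sizes and initial values that $N$ such neurons can achieve. We prove that
$$
E_{N,s}\asymp (N\log^2N)^{-1-1/s},\qquad 1\le s\le\infty,
$$
for every smooth non-separable Hamiltonian. To our knowledge neither inequality was known.

The lower bound explains the logarithms. The network is a bounded holomorphic function of $h$ on a disc of radius about $1/N$. There it is very close to a polynomial of degree about $\log N$. By Markov's inequality, such a polynomial needs a time of order $1/(N\log^2N)$ to correct a wrong initial slope. Most of our work goes into a network which makes the correction this quickly and remains accurate for all larger $h$.

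Several ingredients have precedents. One may regard $h$ as the dispersion parameter of an ensemble control problem, and combining Lie brackets with polynomial approximation in that parameter is the method of [9, 10]. Our sweeps are an analogue, with real exponentials, of the Fourier pulse design of Pryor and Khaneja [11]. Commutators of shears are used in [7], and linear combinations of activations that extract a Taylor coefficient are used in [12, 13]. Attali [14] derives lower bounds for shallow networks with constrained coefficients from holomorphic extension.

Section 2 fixes the notation and collects classical tools. Section 3 builds shears with a prescribed dependence on $h$. Section 4 proves the upper bound (Theorem 1) and the lower bound (Theorem 2). Section 5 treats examples and TLA-SympNets, and Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Notation

We write $x=(p,q)\in\mathbb R^{2d}$, $|\cdot|$ for the maximum norm, $B_R=[-R,R]^{2d}$ and $X_H=(-\nabla_qH,\nabla_pH)$. Throughout, we fix $H\in C^\infty(\mathbb R^{2d})$, a compact set $W$ and $T>0$ such that the flow $\Phi(h,x)$ of $X_H$ exists on $[0,T]\times W$. We call $H$ *non-separable on $W$* if some $\partial_{p_a}\partial_{q_b}H$ is nonzero at an interior point of $W$. Constants $c,C>0$ may depend on $H,W,T,d$ and change from line to line. We put
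$$
\tau(N)=\frac1{N\log^2N}.
$$

**Definition 1** (TG-SympNets [1, 3]). A *neuron* is a map $y\mapsto a\,w\tanh(w\cdot y+b)$ with $a,b\in\mathbb R$ and $w\in\mathbb R^d$. A *module* is one of the maps
$$
(p,q)\mapsto(p+hF(q),q),\qquad (p,q)\mapsto(p,q+hF(p)),
$$
where the *force* $F$ is a finite sum of neurons. A *TG-SympNet* $\psi(h,x)$ is a finite composition of modules with the same $h$.

A neuron is *bounded* if $|a|,|w|\le1$. We call a TG-SympNet with bounded neurons a *network*, and write $\Psi_N$ for the networks with at most $N$ neurons in total. We study
$$
E_{N,s}=\inf_{\psi\in\Psi_N}\|\psi-\Phi\|_{L^s([0,T]\times W)}.
$$
In constructions we allow $b=+\infty$, which gives a constant force. Such networks are locally uniform limits of networks with finite biases, so this affects none of the bounds.

**Definition 2.** A *tanh sum* is a function $g(y)=\sum_jc_j\tanh(y+b_j)$ on $\mathbb R$. Its *size* is $\sum_j(1+|c_j|)$.

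If $g$ has size $A$ and $|w|\le1$, then $a\,w\,g(w\cdot y)$ is a sum of at most $(1+|a|)A$ bounded neurons, since large coefficients can be split.

### 2.2 Markov's inequality and quadrature

For a real polynomial $P$ of degree at most $M$, the inequality of the Markov brothers [15] gives
$$
\|P^{(n)}\|_{C[0,1]}\le\frac{2^nM^{2n}}{1\cdot3\cdots(2n-1)}\|P\|_{C[0,1]}.\tag{1}
$$
The case $n=1$ and the mean value theorem imply
$$
\|P\|_{C[0,1]}\le2\|P\|_{C[1/(4M^2),\,1]}.\tag{2}
$$

**Lemma 1.** *Let $1\le n\le M$ be integers. There are at most $M+2$ points $t_j\in[1/(4M^2),1]$ and real numbers $\gamma_j$ with*
$$
\sum_j\gamma_jt_j^i=\delta_{i,n}\quad(0\le i\le M),\qquad\sum_j|\gamma_j|\le2(eM/n)^{2n}.
$$

*Proof.* Give the polynomials of degree at most $M$ the maximum norm on $[1/(4M^2),1]$. By (1) and (2), the functional $P\mapsto P^{(n)}(0)/n!$ has norm at most $2(2M)^{2n}/(2n)!\le2(eM/n)^{2n}$. The dual unit ball is the convex hull of the signed point evaluations. Now apply Carathéodory's theorem. ∎

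We will also use the following quadrature rule. Divide an interval of length $\ell\ge1$ into $\lceil\ell\rceil$ equal parts and use the $M$-point Gauss rule on each. There are at most $2\ell M$ nodes. The weights lie in $(0,1]$ and sum to $\ell$. If the integrand is holomorphic and bounded by $A$ within distance $1$ of the interval, the error is at most
$$
4A\ell\,4^{-M}.\tag{3}
$$
Indeed, on each part the Taylor polynomial of degree $2M-1$ at the midpoint has error at most $2A4^{-M}$ and is integrated exactly.

### 2.3 Compositions

Let $u_1,\dots,u_r$ be maps whose partial compositions $u_j\circ\dots\circ u_i$ are all $B$-Lipschitz, with $B\ge1$, and let $x_i=u_i(x_{i-1})$. Suppose that $|\tilde u_i-u_i|\le\varepsilon$ within distance $1$ of $x_{i-1}$, and that $rB\varepsilon\le1$. Telescoping and induction on $r$ give
$$
|\tilde u_r\circ\dots\circ\tilde u_1(x_0)-x_r|\le rB\varepsilon.\tag{4}
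$$

We need splitting methods of high order, with constants that do not depend on the number of summands.

**Lemma 2.** *Let $\nu,J\in\mathbb N$. There is a product $S(t)$ of at most $C_\nu J$ flows $\exp(\alpha tX_j)$, with $|\alpha|\le C_\nu$ and with the sequence of pairs $(\alpha,j)$ depending only on $\nu$ and $J$, such that the following holds. If $\sum_{j\le J}\|X_j\|_{C^{\nu+1}(\mathbb R^{2d})}\le A$, then*
$$
\Big|S(h/n)^n(x)-\exp\Big(h\sum_{j\le J}X_j\Big)(x)\Big|\le C(\nu,A,T,d)\,n^{-\nu}
$$
*for all $x$, all $h\in[0,T]$ and all $n\in\mathbb N$.*

*Proof.* Repeated triple jumps, starting from the Strang splitting, give a method of order at least $\nu$ in which each $X_j$ occurs at most $C_\nu$ times; see [16] and [17, II.4–II.5]. The point $S(t)(x)$ is the endpoint of a solution of $dy/du=tZ(u,y)$, where $Z$ is piecewise constant in $u$ and $\int\|Z(u,\cdot)\|_{C^{\nu+1}}du\le C_\nu A$. Differentiating in $t$ and applying Gronwall's inequality bounds $\partial_t^{\nu+1}S(t)(x)$ independently of $J$ and $x$. The same holds for the exact flow. Hence the local error is at most $Ct^{\nu+1}$. The exact flow is $e^{Ct}$-Lipschitz, so summing the $n$ local errors proves the claim. ∎

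## 3 Shears with a prescribed dependence on the step size

### 3.1 Exponentials and sines

The first estimate holds on a whole half-line. This matters because the intermediate states of our networks are far from $W$.

**Lemma 3.** *Let $1\le n\le M$ be integers, $Y\ge0$ and $A=2(2e^{2Y})^n(eM/n)^{2n}$. There is a tanh sum $g$ of size at most $A$ with $|g(y)-e^{-2ny}|\le A2^{-M}$ for all $y\ge-Y$.*

*Proof.* Put $\zeta=\frac12e^{-2(y+Y)}\in(0,\frac12]$. With the numbers from Lemma 1,
$$
\sum_j\frac{\gamma_j}{1+t_j\zeta}=(-\zeta)^n+\sum_j\gamma_j\frac{(-t_j\zeta)^{M+1}}{1+t_j\zeta}.
$$
We have $(1+t_j\zeta)^{-1}=\frac12+\frac12\tanh(y+b_j)$ for suitable $b_j$, and $\sum_j\gamma_j=0$. So the left side is a tanh sum. Multiply it by $(-2e^{2Y})^n$. The error is at most $A2^{-M}$ and the size is at most $M+2+A/2\le A$. ∎

**Lemma 4.** *Let $Y\ge1$, $M\in\mathbb N$ and $\varphi\in\mathbb R$. There is a tanh sum of size at most $C(Y+M)M$ which differs from $\sin(y+\varphi)$ by at most $C(Y+M)2^{-M}$ on $[-Y,Y]$.*

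*Proof.* We have
$$
\int_{\mathbb R}\frac{\sin(b+\varphi)}{\cosh^2(y-b)}\,db=\frac{\pi}{\sinh(\pi/2)}\sin(y+\varphi).
$$
Restricting to $|b|\le Y+M$ causes an error $O(e^{-2M})$. Integration by parts leaves two tanh terms and the integral of $\cos(b+\varphi)\tanh(y-b)$. This integrand is uniformly bounded for $|\operatorname{Im}b|\le1$, so (3) applies. ∎

### 3.2 Sweeps and linear shears

Fix a coordinate $i$ and let $Z_v$ be the translation $q_i\mapsto q_i+hv$. It is a module with at most $1+|v|$ bounded neurons. Conjugating by $Z_v$ multiplies an exponential force by an exponential in $h$. Many such conjugations can share one translation.

**Lemma 5** (Sweep). *Let $u_1,\dots,u_r$ be networks and $0\le v_1\le\dots\le v_r\le v$. The composition of the maps $Z_{v_j}^{-1}\circ u_j\circ Z_{v_j}$, in the order $j=1,\dots,r$, is a network with at most $2v+r+1$ neurons besides those of the $u_j$.*

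*Proof.* Merge consecutive translations using $Z_{v_{j+1}}\circ Z_{v_j}^{-1}=Z_{v_{j+1}-v_j}$. ∎

For $\sigma\ge1$ we define
$$
\theta_\sigma(h)=1-e^{-\sigma h}.
$$
The next lemma yields a linear shear that is almost independent of $h$ once $h\gg1/\sigma$.

**Lemma 6.** *Let $\sigma,Y\ge1$, $M\in\mathbb N$ and $|S|\le Y$. There is a network with at most $C\sigma(YM)^8$ neurons which acts by $p_i\mapsto p_i+F(h,q_i)$ and fixes the other coordinates, where*
$$
|F(h,y)-S\theta_\sigma(h)y|\le C\sigma(YM)^8\,2^{-M}\qquad(0\le h\le T,\ |y|\le Y).
$$
*The same holds with $p$ and $q$ exchanged.*

*Proof.* Take $t_j,\gamma_j$ from Lemma 1 with $n=1$ and put $\lambda_j=t_j/Y$. Then $\sum_j|\gamma_j|\le CM^2$ and $1\le1/\lambda_j\le4YM^2$. Taylor's theorem gives
$$
y=-Y\sum_j\gamma_je^{-\lambda_jy}+O(YM^22^{-M})\qquad(|y|\le Y).\tag{5}
$$
By (3), with nodes $\mu_m\in[0,\sigma]$ and weights $\omega_m$,
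$$
\theta_\sigma(h)=h\int_0^\sigma e^{-\mu h}d\mu=h\sum_m\omega_me^{-\mu_mh}+O(\sigma4^{-M}).
$$
Let $g$ be the tanh sum of size $O(M^2)$ from Lemma 3 that approximates $e^{-2y}$ on $[-1,\infty)$. Put $v_{jm}=\mu_m/\lambda_j$ and
$$
F(h,y)=-hSY\sum_{j,m}\gamma_j\omega_m\,g\big(\tfrac12\lambda_j(y+hv_{jm})\big).
$$
The three approximations together give $|F-S\theta_\sigma y|\le C\sigma Y^2M^42^{-M}$.

Each summand is the update of a module with inner weight $\lambda_je_i/2$, conjugated by $Z_{v_{jm}}$. There are at most $C\sigma M^2$ such modules, each with at most $CY^3M^6$ bounded neurons. The conjugates commute, so we may sort them by $v_{jm}\le4\sigma YM^2$ and apply Lemma 5. ∎

### 3.3 Plane waves

Choose $R\ge1$ such that $\Phi([0,T]\times W)$ lies in the interior of $B_R$. Multiply $H$ by a smooth cutoff which equals $1$ on $B_R$ and is supported in the interior of $B_{R+1}$. Expand the product in the orthogonal basis $e^{i\xi\cdot x}$, $\xi\in\frac{\pi}{R+1}(\mathbb Z+\frac12)^{2d}$, and order the frequencies by size. On $B_R$ this gives
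$$
H(x)=\sum_{j\ge1}c_j\cos(\xi_j\cdot x+\varphi_j).
$$
Here $c_j$ decays faster than any power of $j$, $|\xi_j|\le Cj$, and every entry of $\xi_j=(\xi_j^p,\xi_j^q)$ has modulus at least $c$. With $\mathbf 1=(1,\dots,1)$ we set
$$
\xi_j(\theta)=\big(\theta\xi_j^p,\ \mathbf 1+\theta^2(\xi_j^q-\mathbf 1)\big),\qquad f_j(\theta,x)=c_j\cos(\xi_j(\theta)\cdot x+\varphi_j).
$$
Let $X_j^\theta$ be the Hamiltonian vector field of $f_j(\theta,\cdot)$. Each of its $C^r$ norms in $(\theta,x)\in[0,1]\times\mathbb R^{2d}$ decays faster than any power of $j$. Its flow is $x+tX_j^\theta(x)$, because $\xi_j(\theta)\cdot x$ is conserved.

We write $X^\theta=\sum_jX_j^\theta$ and denote its flow by $\Phi^\theta$. Then $\Phi^1=\Phi$ on $[0,T]\times W$.

**Lemma 7.** *Let $R'\ge1$, $N\ge3$, $1\le\sigma\le N$, $j\le N$ and $|\alpha|\le1$. There is a network with at most $C_{R'}\,\sigma j^{32}\log^8N$ neurons which differs from*
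$$
x\mapsto x+\alpha hX_j^{\theta_\sigma(h)}(x)
$$
*by at most $N^{-10}$ on $[0,T]\times B_{R'}$.*

*Proof.* Write $\xi=\xi_j$. Let $U_\theta$ be the shear $p\mapsto p+\theta S_1q$ followed by $q\mapsto q+\theta S_2p$, where
$$
S_1=\operatorname{diag}\big((\xi^q_i-1)/\xi^p_i\big),\qquad S_2=\operatorname{diag}(\xi^p_i).
$$
These matrices have entries $O(j)$, and the position coordinates of $U_\theta x$ sum to $\xi_j(\theta)\cdot x$. Since $U_\theta$ is symplectic, the target map is $U_\theta^{-1}\circ u\circ U_\theta$ with $\theta=\theta_\sigma(h)$ and
$$
u(p,q)=\big(p+\alpha hc_j\sin(\mathbf 1\cdot q+\varphi_j)\mathbf 1,\ q\big).
$$
This is a composition of $u$ and $4d$ coordinate shears. All intermediate points, and the Lipschitz constants of all partial compositions, are bounded by $C_{R'}j^4$. Apply Lemmas 4 and 6 with $Y=C_{R'}j^4$ and $M=\lceil C_{R'}\log N\rceil$ for sufficiently large constants, and conclude by (4). ∎

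## 4 Theory of time-adaptive SympNets with bounded weights

Our network has three parts. A splitting method approximates $\Phi^{\theta_\sigma(h)}$, which is accurate except at small $h$. The other two parts correct the high and the low Fourier modes there.

Let $\delta\in(0,1/10)$ be small, to be fixed in Lemma 9, and let $N$ be large depending on $\delta$. In Sections 4.1 and 4.2 we use
$$
L=\lfloor\delta\log N\rfloor,\qquad\sigma=Ne^{-L/4},\qquad z=e^{-\sigma h},\qquad\theta=1-z,\qquad\tau=\tau(N).
$$
Constants $C$ are independent of $\delta$. Thus $e^{CL}\le N^{C\delta}$ can be made an arbitrarily small power of $N$. Dependence on $\delta$ is marked by $O_\delta$.

An error term is *negligible* on a set if its supremum $\mathcal E(h)$ over that set satisfies
$$
\sup_{[0,T]}\mathcal E=O_\delta(\tau),\qquad\int_0^T\mathcal E(h)\,dh=O_\delta(\tau^2).
$$
Since $\sigma\le1/\tau$, for each fixed $m\ge1$,
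$$
Ah^mz\ \text{ is negligible whenever }\ A\sigma^{-m-1}=O_\delta(\tau^2).\tag{6}
$$
In particular $h^2z$ is negligible. So is the constant $N^{-3}$.

The two corrections are
$$
D_{\rm low}=\sum_{j\le L}(X_j^1-X_j^\theta),\qquad D_{\rm high}=\sum_{j>L}(X_j^1-X_j^\theta).
$$
Both have $C^1$ norm in $x$ at most $Cz$.

### 4.1 Correction of the low modes

Let $X_{k,l}=e^{-k\cdot q-l\cdot p}(k,-l)$ be the Hamiltonian vector field of $e^{-k\cdot q-l\cdot p}$.

**Lemma 8.** *Up to a negligible error on $B_R$, the field $hD_{\rm low}$ is a sum of at most $e^{CL}$ terms*
$$
\alpha h^2e^{-\mu h}X_{k,l},\qquad|\alpha|\le Ne^{CL},\quad\sigma\le\mu\le3LN,\quad k,l\in(\mathbb Z\cap[L,CL])^d,\tag{7}
$$
*where $\alpha,\mu,k,l$ do not depend on $h$.*

*Proof.* We first expand in space and treat $z$ as a free variable. The Hamiltonian of $D_{\rm low}$ is
$$
G(z,x)=\sum_{j\le L}\big(f_j(1,x)-f_j(1-z,x)\big).
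$$
It is entire, vanishes at $z=0$, and is bounded by $e^{CL}$ on any fixed bounded complex set. Hence, with the logarithm taken componentwise,
$$
F(z,y)=z^{-1}G(z,-\log y)\prod_{a=1}^{2d}y_a^{-L}
$$
is holomorphic for $z\in\mathbb C$ and $\operatorname{Re}y_a>0$. In this domain fix a closed polydisc with real centre whose interior contains $[0,1]\times[e^{-R},e^R]^{2d}$. On the polydisc, $|F|\le e^{CL}$.

Let $P$ be the Taylor polynomial of $F$ at the centre, of degree $C_1L$ in each variable. By Cauchy's estimates, $F-P$ and its first derivatives are at most $e^{CL-cC_1L}$ on $[0,1]\times[e^{-R},e^R]^{2d}$, where $c,C$ do not depend on $C_1$. Fix a large integer $C_1$ and put $\tilde G=zP(z,y)\prod_ay_a^L$ with $y_a=e^{-x_a}$. Then
$$
|\nabla_x(G-\tilde G)|\le ze^{-L}\ \text{ on }[0,1]\times B_R,\qquad\tilde G=\sum g_{i,k,l}\,z^ie^{-k\cdot q-l\cdot p}.\tag{8}
$$
Here $1\le i\le CL$, the vectors $k,l$ are as in (7), and the coefficients are real. Cauchy's estimates also give $\sum|g_{i,k,l}|\le e^{CL}$. The error $hze^{-L}$ is negligible by (6), because $e^{-L}\sigma^{-2}=e^{-L/2}N^{-2}$.

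Next we extract a second factor $h$. Let $\mathcal T_L$ be the Chebyshev polynomial of degree $L$ and
$$
Q(h)=\zeta\left(\frac{1-\mathcal T_L(\zeta)}{L^2(1-\zeta)}\right)^3,\qquad\zeta=e^{-Nh}.
$$
The fraction is a polynomial with value $1$ at $\zeta=1$. On $[0,1]$ it lies between $0$ and $\min\{1,2L^{-2}(1-\zeta)^{-1}\}$. Since $e^{-u/3}/(1-e^{-u})\le C/u$ for $u>0$, we get
$$
0\le Q(h)\le\min\{1,C(NL^2h)^{-3}\}.
$$
So $hQ(h)$ has supremum $O(1/(NL^2))$ and integral $O(1/(NL^2)^2)$, and is negligible. This term determines the rate.

We can write $Q=\sum_{m=1}^{3L}Q_me^{-mNh}$ with $\sum_mQ_m=1$ and $\sum_m|Q_m|\le e^{CL}$. Therefore
$$
z^i=Q(h)+h\sum_mQ_m\int_{i\sigma}^{mN}e^{-\mu h}d\mu,
$$
where $i\sigma\le N$ for large $N$. Substituting in (8) yields
$$
hX_{\tilde G(z,\cdot)}=hQ(h)X_{\tilde G(1,\cdot)}+h^2\sum_{i,k,l,m}g_{i,k,l}Q_m\Big(\int_{i\sigma}^{mN}e^{-\mu h}d\mu\Big)X_{k,l}.
$$
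By (8) and the decay of the $X_j^\theta$, we have $|X_{\tilde G(1,\cdot)}|\le C$ on $B_R$. The first term is therefore negligible.

Finally, replace each integral by a Riemann sum with $K$ equal subintervals. The integrand is monotone, so the integral changes by at most $3LNz/K$. The total error is at most $e^{CL}NK^{-1}h^2z$. By (6) this is negligible for $K=\lceil e^{C_2L}\rceil$ with a large constant $C_2$. The remaining terms have the form (7). ∎

Because $k_1\ge L$, a translation with speed at most $3N$ produces every decay rate $\mu$ in (7). This keeps the next construction within the budget.

**Lemma 9.** *If $\delta$ is small enough, there is a network $\psi_{\rm low}$ with at most $6N+o(N)$ neurons such that $\psi_{\rm low}-\mathrm{id}-hD_{\rm low}$ is negligible on $B_R$.*

*Proof.* **One term.** Fix a term (7). Put $m=k\cdot l\ge1$, $\beta=-\alpha/(m\sqrt N)$ and $v=\mu/k_1\le3N$. Consider the four successive updates
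$$
\begin{aligned}
p&\mapsto p-h\beta ke^{-k\cdot q},&\qquad q&\mapsto q+h\sqrt N\,le^{-l\cdot p},\\
p&\mapsto p+h\beta ke^{-k\cdot q},&q&\mapsto q-h\sqrt N\,le^{-l\cdot p},
\end{aligned}\tag{9}
$$
read row by row. Conjugate their composition by the translation $Z_v$ in the first position coordinate. This replaces $h\beta$ by $\varepsilon=h\beta e^{-\mu h}$. We have
$$
|\varepsilon|\le e^{CL}\sqrt N\,hz\le e^{CL}N^{-1/2}.
$$

Let $u=h\sqrt N\ge0$. For $(p,q)\in B_{R+1}$ put $a=e^{-k\cdot q}$ and $b=e^{-l\cdot p}$. The conjugated map sends $(p,q)$ exactly to
$$
\big(p+\varepsilon(a_1-a)k,\ \ q+u(b_1-b_2)l\big),
$$
where
$$
b_1=be^{\varepsilon am},\qquad a_1=ae^{-ub_1m},\qquad b_2=b_1e^{-\varepsilon a_1m}.
$$
For small $\delta$ we have $|\varepsilon|am\le1$, and always $0<a_1\le a$. The number $u$ need not be small, but $|e^{-t}-1|\le t$ and $|e^{-t}-1+t|\le t^2/2$ hold for all $t\ge0$. With implied constants $e^{CL}$ we obtain
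$$
a_1-a=-uabm+O(u^2+u|\varepsilon|),\qquad b_1-b_2=\varepsilon abm+O(\varepsilon^2+u|\varepsilon|).
$$
Since $-\varepsilon um=\alpha h^2e^{-\mu h}$, the conjugated map equals
$$
x+\alpha h^2e^{-\mu h}X_{k,l}(x)+O\big(e^{CL}N^{3/2}h^3z\big).\tag{10}
$$

**Passing to neurons.** With $n=|k|$ and $w=k/(2n)$ we have $ke^{-k\cdot y}=2n\,w\,e^{-2n\,w\cdot y}$. On the convex set
$$
\Omega=\{y\in\mathbb R^d:\ y_i\ge-R-3\text{ for all }i\}
$$
we have $w\cdot y\ge-d(R+3)$. Apply Lemma 3 with $Y=d(R+3)$ and $M=\lceil20\log N\rceil$, and do the same for $l$. For small $\delta$ we have $n\le M$ and
$$
A\le(C/\delta)^{CL}\le N^{C\delta\log(C/\delta)}.
$$
The exponent tends to zero with $\delta$. Hence, for small $\delta$, each force in (9) is approximated on $\Omega$ to within $N^{-12}$ by at most $N^{2/3}$ bounded neurons.

The translation $Z_v$ and the second update in (9) only increase the coordinates of $q$, and $p$ stays within distance $1$ of its initial value. So the exact forces are evaluated at points whose coordinates are all at least $-R-2$. The exact updates are $N$-Lipschitz as long as the arguments of their forces lie in $\Omega$. Going through the four updates in turn, the perturbed arguments stay in $\Omega$, and (10) changes by $O(N^{-9})$.

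**All terms.** Sort the terms by $v$ and compose the conjugated networks. By Lemma 5 the result $\psi_{\rm low}$ has at most $6N+e^{CL}N^{2/3}$ neurons.

By (10), each factor moves points of $B_{R+1}$ by at most $e^{CL}/N$. There are at most $e^{CL}$ factors. After enlarging $C$, the input of every factor therefore lies within $e^{CL}/N\le1$ of the initial point $x\in B_R$. Evaluating all fields $X_{k,l}$ at $x$ instead costs at most $e^{CL}h^2z$. Thus $\psi_{\rm low}(h,x)-x$ differs from the sum of the terms (7) by at most
$$
e^{CL}\big(N^{3/2}h^3z+h^2z+N^{-9}\big).
$$
For the first two terms the quantity in (6) is at most $e^{CL}N^{-5/2}$. So this error is negligible for small $\delta$, and Lemma 8 completes the proof. ∎

### 4.2 The approximation theorem

**Theorem 1** (Upper bound). *For every $H\in C^\infty(\mathbb R^{2d})$ as in Section 2.1 there is a constant $C$ with the following property. For every $N\ge2$ some $\psi\in\Psi_N$ satisfies*
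$$
\|\psi-\Phi\|_{L^s([0,T]\times W)}\le C\,\tau(N)^{1+1/s}\qquad\text{for all }1\le s\le\infty.
$$

*Proof.* Fix $\delta$ as in Lemma 9 and put $J=n=\lfloor N^{\delta/200}\rfloor$. The $C^1$ norms of the fields $X_j^\theta$ with $j>J$ sum to $O_\delta(N^{-3})$, uniformly in $\theta\in[0,1]$.

**The main part.** Apply Lemma 2 to $X_1^\theta,\dots,X_J^\theta$ with $n$ steps and a fixed order $\nu\ge600/\delta$. Together with Gronwall's inequality for the omitted modes, this approximates $\Phi^\theta(h,\cdot)$ to within $O_\delta(N^{-3})$. The approximation is a product of $O_\delta(nJ)$ maps $\mathrm{id}+\alpha hX_j^\theta$, with $|\alpha|\le1$ for large $N$.

The partial products have displacement and Lipschitz constant $O_\delta(1)$. We replace each factor by the network from Lemma 7 and use (4). This gives a network with
$$
\psi_{\rm main}(h,x)=\Phi^\theta(h,x)+O_\delta(N^{-3})\qquad(x\in B_{R+1}).
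$$
It has $O_\delta(\sigma nJ^{33}\log^8N)=o(N)$ neurons, since $\sigma\le CN^{1-\delta/4}$ and $34/200<1/4$.

**The high modes.** For $L<j\le J$ put $\sigma_j=Nj^{-42}$ and $\theta_j=\theta_{\sigma_j}(h)$. For large $N$ we have $\sigma_j\ge\sigma$, so $\theta\le\theta_j\le1$. Consider
$$
u_j=(\mathrm{id}+hX_j^{\theta_j})\circ(\mathrm{id}-hX_j^\theta).
$$
If $y=x-hX_j^\theta(x)$, then $x=y+hX_j^\theta(y)$, and hence
$$
u_j(x)=x+h(X_j^{\theta_j}-X_j^\theta)(y).
$$
In the composition of all $u_j$, every intermediate point is within $Ch$ of the initial point $x$. The $C^1$ norms of $X_j^{\theta_j}-X_j^\theta$ sum to at most $Cz$. So the composition equals
$$
x+h\sum_{L<j\le J}(X_j^{\theta_j}-X_j^\theta)(x)+O(h^2z).
$$

Moreover $|X_j^1-X_j^{\theta_j}|\le m_je^{-\sigma_jh}$, where $m_j$ decays faster than any power of $j$. The error $\sum_{L<j\le J}m_jhe^{-\sigma_jh}$ is negligible, because
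$$
\sum_{L<j\le J}\frac{m_j}{\sigma_j}\le\frac{C}{NL^2},\qquad\sum_{L<j\le J}\frac{m_j}{\sigma_j^2}\le\frac{C}{N^2L^4}.
$$
Lemma 7 and (4) now give a network $\psi_{\rm high}$ for which $\psi_{\rm high}-\mathrm{id}-hD_{\rm high}$ is negligible on $B_{R+1}$. Its number of neurons is at most
$$
C\log^8N\sum_{L<j\le J}\sigma_jj^{32}\le CNL^{-9}\log^8N=o(N).
$$

**The composition.** Let $\psi=\psi_{\rm main}\circ\psi_{\rm high}\circ\psi_{\rm low}$. It has at most $7N$ neurons for large $N$. The two corrections move points by $o(1)$, so all the estimates above apply to initial values in $W$.

We have $D_{\rm low}+D_{\rm high}=X^1-X^\theta$ and $D_x\Phi^\theta=I+O(h)$. Therefore, up to a negligible error,
$$
\psi(h,x)=\Phi^\theta(h,x)+h(X^1-X^\theta)(x).
$$
For $\vartheta\in[0,1]$, the $\vartheta$-derivative of $\Phi^\vartheta(h,x)-hX^\vartheta(x)$ is $O(h^2)$ by Taylor's theorem in $h$. So the right side equals $\Phi^1(h,x)+O(h^2z)$.

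Hence $\psi-\Phi$ is negligible on $W$. This is the claimed bound for $s=1$ and $s=\infty$, and the other cases follow from $\|f\|_s\le\|f\|_1^{1/s}\|f\|_\infty^{1-1/s}$. Finally we replace $N$ by $\lfloor N/7\rfloor$, and use the identity network for bounded $N$. ∎

### 4.3 Limitations

The lower bound does not depend on the particular activation function. For $0<\rho\le1$ let $W_\rho$ be the closed $\rho$-neighbourhood of $W$ in $\mathbb C^{2d}$.

**Theorem 2** (Lower bound). *Let $H$ be non-separable on $W$. There is $c>0$, depending only on $H,W,T$, with the following property. Let $\psi$ be any finite composition of maps $x\mapsto x+hF_i(x)$, where the real fields $F_i(p,q)=(F_i^{(1)}(q),F_i^{(2)}(p))$ extend holomorphically to a neighbourhood of $W_\rho$. Let $\Lambda\ge2$ satisfy*
$$
\sum_i\sup_{W_\rho}|F_i|\le\rho\Lambda.
$$
*Then:*

1. *$\|\psi-\Phi\|_{L^s([0,T]\times W)}\ge c\,\tau(\Lambda)^{1+1/s}$ for all $1\le s\le\infty$.*
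2. *There is $h\in[c\,\tau(\Lambda),T]$ with $\sup_W|\psi(h,\cdot)-\Phi(h,\cdot)|\ge ch$.*

*Proof.* The hypothesis persists when $\Lambda$ is increased, so we may assume that $\Lambda$ is large. Choose indices $a,b$ and $\chi\in C_c^\infty(\operatorname{int}W)$ with $\int\chi\,\partial_{p_a}\partial_{q_b}H\,dx=-1$. For a vector field $U$ with $q_a$-component $U_{q_a}$, put
$$
\ell(U)=\int U_{q_a}\,\partial_{q_b}\chi\,dx.
$$
Integration by parts gives $\ell(X_H)=1$ and $\ell(F_i)=0$. Also $|\ell(U)|\le C\|U\|_{L^s(W)}$, uniformly in $s$.

Let $x\in W$ and let $h$ be complex with $|h|\le1/\Lambda$. By induction over the layers, all intermediate points stay within distance $\rho$ of $x$. Therefore $f(h)=\ell(\psi(h,\cdot)-\mathrm{id})$ is holomorphic and bounded by $C$ on this disc. It satisfies $f(0)=0$ and $f'(0)=\sum_i\ell(F_i)=0$.

Let $r=1/(2\Lambda)\le T$ and $n=\lceil2\log_2\Lambda\rceil$. Let $f_n$ be the Taylor polynomial of $f$ of degree $n$. On $[0,r]$, Cauchy's estimates give
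$$
|f-f_n|\le C\Lambda h\,2^{-n}\le Ch/\Lambda.
$$
On the other hand, $\ell(\Phi(h,\cdot)-\mathrm{id})=h+O(h^2)$. So the polynomial $P(h)=h-f_n(h)$ satisfies $P(0)=0$, $P'(0)=1$ and
$$
\big|\ell\big(\Phi(h,\cdot)-\psi(h,\cdot)\big)-P(h)\big|\le Ch/\Lambda\qquad(0\le h\le r).\tag{11}
$$

Put $t=r/(4n^2)$, which is comparable to $\tau(\Lambda)$. On $[0,r]$, Markov's inequality reads $\|P'\|\le\|P\|/(2t)$. Since $P'(0)=1$, it gives $\|P\|\ge2t$. It also shows that $|P|\ge\|P\|/2\ge t$ on an interval of length $t$ next to a maximum point of $|P|$. For large $\Lambda$ the error in (11) is at most $C\Lambda^{-2}\le t/2$. Hence $\|\psi(h,\cdot)-\Phi(h,\cdot)\|_{L^s(W)}\ge ct$ on that interval, which proves the first claim.

The polynomial $P(h)/h$ has value $1$ at $0$. By (2), rescaled to $[0,r]$, there is $h\in[t,r]$ with $|P(h)|\ge h/2$. Together with (11) this proves the second claim. ∎

We have $|\tanh y|\le1$ for $|\operatorname{Im}y|\le\pi/4$. So Theorem 2 applies to every TG-SympNet with neurons $(a_i,w_i,b_i)$, bounded or not, with
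$$
\rho=\frac{\pi}{4\max\{1,\max_i\|w_i\|_1\}},\qquad\Lambda=\max\Big\{2,\ \rho^{-1}\sum_i|a_i||w_i|\Big\}.
$$
For $\psi\in\Psi_N$ we may take $\Lambda=2dN$. Combining this with Theorem 1 gives our main result.

**Corollary 1** (Optimal rate). *If $H$ is smooth and non-separable on $W$, then*
$$
c\,(N\log^2N)^{-1-1/s}\le E_{N,s}\le C\,(N\log^2N)^{-1-1/s}\qquad(N\ge2,\ 1\le s\le\infty).
$$

The same holds if the bound $1$ on the weights is replaced by any larger constant. The obstruction also remains when step sizes near zero are excluded.

**Corollary 2** (Smallest resolved step). *Let $H$ be smooth and non-separable on $W$, and fix a sufficiently small $\varepsilon>0$. Let $N(h_0)$ be the least $N$ for which some $\psi\in\Psi_N$ satisfies $|\psi-\Phi|\le\varepsilon h$ on $[h_0,T]\times W$. Then*
$$
N(h_0)\asymp\frac1{h_0\log^2(1/h_0)}\qquad(h_0\to0).
$$

*Proof.* By Theorem 1 the condition $C\tau(N)\le\varepsilon h_0$ is sufficient. For $\varepsilon<c$, the second part of Theorem 2 shows that $c\,\tau(2dN)<h_0$ is necessary. ∎

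## 5 Examples and other architectures

The non-separable test problem in [3] is $H=\frac12p^2+0.4pq+\frac12q^2$. Suppose that $W$ has interior points and that $(h,x)$ is uniformly distributed on $[0,T]\times W$. By Corollary 1, the least mean squared error in $\Psi_N$ has exact order $N^{-3}\log^{-6}N$.

The lower bound also covers the original time-adaptive LA-SympNets of [1], in the form of [3, Definition 2], with tanh activation. Their linear shears, translations and activation modules all have the form required in Theorem 2. With $N$ such factors and bounded parameters we may take $\Lambda=CN$.

The TLA-SympNets of [3, Definition 3] behave differently. They are compositions of blocks $v^{-1}\circ u\circ v$. Here $u$ adds $h\operatorname{diag}(a)\tanh(q+b)$ to $p$, or vice versa, and $v$ is a product of linear symplectic shears which does not depend on $h$. Their universality for non-separable systems was left open in [3]. The qualitative mechanism behind part 2 below, splitting into ridge Hamiltonians, is that of [5].

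**Theorem 3.** *Let $m\in\mathbb N$.*

1. *For $H=\frac12p^2-\cos q$ and for $H=\frac12(p^2+q^2)$ we have $E_{N,\infty}=O(N^{-m})$.*
2. *For every smooth $H$ there are TLA-SympNets with at most $N$ parameters, all in $[-1,1]$ except for the biases, whose uniform error on $[0,T]\times W$ is $O(N^{-m})$.*

*Proof.* Take $n=J=\lfloor N^{1/5}\rfloor$, $\nu=5m$ and $M=\lceil\log^2N\rceil$. Then $2^{-M}$ decays faster than any power of $N$.

For the first claim, apply Lemma 2 to the kinetic and the potential vector field, cut off outside $B_{R+1}$. For large $n$ the cutoff is never reached, since the splitting stays within $O(1/n)$ of the exact trajectories. Approximate the sine force by Lemma 4, and the linear forces by (5) and Lemma 3. This takes $O(nM^C)\le N$ bounded neurons in total, and (4) bounds the error.

For the second claim, apply Lemma 2 to $X_1^1,\dots,X_J^1$. The omitted modes contribute $O(N^{-m})$. Given $j$, choose a diagonal matrix $S_1$ with $S_1\xi_j^p=\xi_j^q-e_1$ and a symmetric matrix $S_2$ with $S_2e_1=\xi_j^p$, both with entries $O(j)$. Let $v$ be $p\mapsto p+S_1q$ followed by $q\mapsto q+S_2p$. It is a product of $O(j)$ shears with entries in $[-1,1]$, and the first position coordinate of $vx$ is $\xi_j\cdot x$.

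The map $\mathrm{id}+\alpha hX_j^1$ is therefore the conjugate by $v$ of $p_1\mapsto p_1+\alpha hc_j\sin(q_1+\varphi_j)$. Replace the sine by the tanh sum from Lemma 4 with $Y=O(J)$, using one block for each bounded neuron. The total number of parameters is $O(nJ^3M)\le N$, and (4) bounds the error again. ∎

## 6 Conclusion and Outlook

The separability obstruction of [3] does not prevent TG-SympNets from approximating any smooth Hamiltonian flow uniformly in the step size, but it fixes the rate. With bounded weights, every smooth non-separable system has the same optimal order $1/(N\log^2N)$. Adding an arbitrarily small multiple of $pq$ to the harmonic oscillator changes the convergence from faster than every power to this order. TLA-SympNets avoid the loss, which gives a quantitative reason to prefer them.

These results concern best approximation. The constants in our construction are large, and we make no claim that training finds such networks. It remains open whether $N\log^2N\cdot E_{N,\infty}$ has a limit, and whether the upper bound persists when the biases are bounded as well.
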